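\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newcommand{\pNe}{pairwise Nash equilibrium}
\newcommand{\In}{\mathit{In}}
\newcommand{\Desc}{\mathit{Desc}}
\newcommand{\val}{\mathit{val}}

\begin{document}

\title{Network Formation: Constant Price of Stability for Minor-Free Traffic with Short Cycle Bases and Comparable Routing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Cycles, Excluded Minors and the Price of Stability}
\institute{}
\maketitle

\begin{abstract}
We study the price of stability of the bilateral contracting game with heterogeneous traffic of \`Alvarez and Fern\`andez, who bounded it when the traffic graph is a tree or a complete graph. We prove that it is constant whenever the traffic graph excludes a fixed minor, its cycle space is generated by cycles of bounded length, and the routing costs of the nodes are within a constant factor of each other. The degrees, the traffic volumes and the link cost are arbitrary, and the equilibrium is computed in polynomial time. The result covers all planar triangulations. It also covers grids, where every equilibrium that is a spanning tree of the traffic graph can have price $\Omega(\log n)$.

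We then replace the excluded minor by a bound on the degree. Keeping the other two assumptions, and for a small link cost, we determine the price of stability of every traffic matrix up to a constant factor. It is the average route length of the best tree of degree three designed with no regard to incentives, and it can be logarithmic.
\end{abstract}

\section{Introduction}

When a network is built by its own users, a link survives only if the agents at its ends want to keep it. A planner can propose a topology but cannot impose it. The \emph{price of stability}~\cite{Ans} measures what this limitation costs, by comparing the best equilibrium with the social optimum.

Network formation with mutual consent has been studied extensively since the work of Jackson and Wolinsky~\cite{JW}. Arcaute, Johari and Mannor~\cite{AJM} introduced a game in which links are bilateral contracts and nodes pay for the traffic that they route. Their traffic is uniform. \`Alvarez and Fern\`andez~\cite{AF} allowed an arbitrary traffic matrix and characterized the topologies that are stable under every contracting function. They proved that the price of stability is $1$ if the traffic graph is a tree and at most $2$ if it is complete, and that finding a cheapest stable topology is NP-hard. Other games with heterogeneous players or interests are considered in~\cite{CHKS,MMO}.

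For other traffic graphs, the best bound that we know comes from low-stretch spanning trees, because every spanning tree of the traffic graph is stable~\cite{AF}. The trees of Abraham and Neiman~\cite{AN} have price $O(\log n\log\log n)$, and those of a recent preprint of Hajiaghayi~\cite{Haj} have price $O(\log n)$. Spanning trees can do no better, even for uniform traffic on the square grid~\cite{AKPW}. A related line of work designs networks of bounded degree for a given demand, without incentives~\cite{AMS,FKOS}.

In this paper we pass the logarithmic barrier by using equilibria that link nodes with no traffic between them. We assume that the cycle space of the traffic graph is generated by cycles of length at most $k$ together with $g$ further cycles. We denote by $\rho$ the ratio between the largest and the smallest routing cost.

Our first contribution is a procedure that, under this assumption, rebuilds a spanning tree of the traffic graph into a stable topology. We bound the cost of the result by a quantity that can be far smaller than the stretch of the spanning tree.

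Our second and main contribution is that \emph{the price of stability is $O(1)$ if the traffic graph excludes a fixed minor and $k$, $g$ and $\rho$ are bounded}. The constant does not depend on the number of nodes, the degrees, the traffic volumes or the link cost. On these instances we also obtain a polynomial-time constant-factor approximation of the cheapest stable topology.

Our third contribution identifies the source of inefficiency when no minor is excluded. A node in a stable topology cannot have more links than traffic partners. If $k$, $g$, $\rho$ and the maximum degree are bounded and links are cheap, we show that this degree constraint on a tree accounts for the whole price of stability, up to a constant factor. In this regime, with $k$ and the degree bound at least $5$, the worst price of stability of $K_h$-minor-free traffic is $\Theta(\log h)$.

We do not settle whether the price of stability is constant for planar traffic graphs with many long faces, or for unbounded $\rho$. Our equilibria are computed centrally, and we do not claim that myopic dynamics reach them.

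Section 2 recalls the game. Section 3 builds stable topologies from short cycles. Section 4 proves the main theorem, and Section 5 treats degree constraints and lower bounds. Two proofs of Section 5 are given in the appendix.

\section{The Formation Game}

The players form a set $V$ of $n\ge2$ nodes, and node $i$ sends $t_{ij}\ge0$ units of traffic to node $j$. The \emph{traffic graph} $G_T=(V,E)$ has an edge $ij$ whenever $w(ij)=t_{ij}+t_{ji}$ is positive. The neighbors of $i$ in $G_T$ are its \emph{participants}. For $X\subseteq E$ we write $w(X)$ for its total weight, and $W=w(E)$. We assume that $G_T$ is connected. Our upper bounds extend to the general case by treating each component separately. Logarithms are in base $2$.

The players sign contracts, which produce a \emph{topology} $G$ on $V$. We speak of \emph{links} of $G$ and of \emph{edges} of $G_T$. Traffic follows shortest paths. A node $i$ pays $\pi\ge0$ for each of its links, and has a routing cost $c_i>0$. As in~\cite[Section 5]{AF}, a unit of traffic costs $c_u+c_v$ on each link $uv$ that it crosses. The \emph{social cost} $SC(G)$ is the sum of all link and routing costs. Payments between nodes cancel.

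A node separated from a participant pays a prohibitive cost, so the optimum $G_{opt}$ is taken over connected topologies. The \emph{price} of $G$ is $P(G)=SC(G)/SC(G_{opt})$.

A \emph{\pNe{} topology}, or \emph{stable topology} for short, is one in which, whatever the contracting function, no node gains by breaking contracts and no pair agrees to add one. We only need the following characterization, stated for connected $G_T$.

\begin{proposition}[{\cite[Theorem 1]{AF}}]\label{pro:char}
A topology $G$ is stable if and only if it is a tree on $V$ and every node $u$ has a participant in each component of $G-u$.
\end{proposition}

The \emph{price of stability} $PoS$ is the least price of a stable topology. We study it through the \emph{total route length}
\[
L(G)=\sum_{uv\in E}w(uv)\,d_G(u,v).
\]
Let $\rho=c_{max}/c_{min}$. We say that \emph{links are cheap} if $\pi(n-1)\le c_{max}W$. This condition is used only for lower bounds.

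\begin{lemma}\label{lem:price}
Every tree $G$ on $V$ has $P(G)\le\rho L(G)/W$. If links are cheap, then also $P(G)\ge L(G)/(3\rho W)$.
\end{lemma}
\begin{proof}
The routing cost of a connected topology $G$ lies between $2c_{min}L(G)$ and $2c_{max}L(G)$, and $L(G)\ge W$. Hence $SC(G_{opt})\ge2\pi(n-1)+2c_{min}W$, which gives the first bound. A star has $L\le2W$. With cheap links this gives $SC(G_{opt})\le6c_{max}W$ and the second bound.
\qed
\end{proof}

Recall that the \emph{cycle space} of a graph is the vector space over $GF(2)$ spanned by the edge sets of its cycles.

\begin{definition}
Let $k\ge3$ and $g\ge0$ be integers. The graph $G_T$ is \emph{$(k,g)$-tiled} if its cycles of length at most $k$ span a subspace of codimension at most $g$ of its cycle space. We put $\kappa=k^2(g+1)^2$.
\end{definition}

A plane graph in which all but $g+1$ faces have length at most $k$ is $(k,g)$-tiled. A triangulation of a surface of Euler genus $g$ is $(3,g)$-tiled. Chordal graphs are $(3,0)$-tiled, and rectangular grids of any dimension are $(4,0)$-tiled.

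\section{Stability from Short Cycles}

Let $F$ be a spanning tree of $G_T$. For $e\in E$, let $F[e]$ be the path of $F$ between the ends of $e$. A \emph{subtree} is a nonempty set $S$ of nodes that induces a connected subgraph of $F$. An \emph{exit} of $S$ is an edge of $F$ with exactly one end in $S$. For an exit $f$ we define
\[
\In(S,f)=\{e\in E : e \text{ has an end in } S \text{ and } f\in F[e]\}.
\]

\begin{definition}[\emph{Budget}]
A function $b:V\to\mathbb{R}_{\ge0}$ is a \emph{budget} for $F$ if
\[
w(\In(S,f))\le\max_{v\in S}b(v)
\]
for every subtree $S$ and every exit $f$ of $S$. We write $b(V)=\sum_v b(v)$.
\end{definition}

A budget pays for the traffic that ends in $S$, and not for the traffic that only passes through $S$. The next theorem shows that this is all that has to be paid.

\begin{theorem}\label{thm:stab}
Let $G_T$ be $(k,g)$-tiled, and let $b$ be a budget for a spanning tree $F$ of $G_T$. Then there is a stable topology $G$ with
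\[
L(G)\le4kW+8\kappa\,b(V).
\]
It can be computed in polynomial time from $G_T$, $k$, $F$ and $b$.
\end{theorem}

We build $G$ from the root down. Suppose that a set $R$ of nodes is to form one branch of $G$. We would like to place at its top a node whose budget pays for the traffic entering $R$. Stability forbids this if that node has no participant outside $R$. A short cycle lets us give it a participant outside its own branch, after placing fewer than $k$ other nodes.

Let $\partial R$ be the set of edges of $G_T$ with exactly one end in $R$. We call that end the \emph{inner end}. A \emph{region} is a subtree $R\ne V$ such that $G_T-R$ is connected. We denote by $t(R)$ its number of exits. Components of a set of nodes are always taken in $F$ in this section.

An \emph{ear} of $R$ is a path $p_1\dots p_m$ of $G_T$ inside $R$, with $1\le m<k$, together with two distinct edges of $\partial R$ whose inner ends are $p_1$ and $p_m$. We declare these two edges related. The \emph{classes} of $R$ are the classes of the equivalence relation on $\partial R$ that this generates. For a class $K$, let $S_K\subseteq R$ be the smallest subtree containing the inner ends of its edges.

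The first lemma uses the parity argument of Tim\'ar~\cite{Tim} for the connectivity of boundaries (see also~\cite{BB}).

\begin{lemma}\label{lem:classes}
A region $R$ has at most $g+1$ classes. If $x$ has the largest budget in $\bigcup_K S_K$, then $w(\partial R)\le(g+1)\,t(R)\,b(x)$.
\end{lemma}
\begin{proof}
Let $K_1,\dots,K_s$ be the classes. Consider the linear map $\varphi$ that sends an element $C$ of the cycle space to $(|C\cap K_i|\bmod2)_{i\le s}$. If a cycle of length at most $k$ meets $\partial R$, then its maximal subpaths in $R$ are ears, and they pair up its edges in $\partial R$. So $\varphi$ vanishes on these cycles, and its rank is at most $g$.

Both $R$ and $V\setminus R$ are connected in $G_T$. Hence for any two distinct $e,e'\in\partial R$ there is a cycle that meets $\partial R$ exactly in $\{e,e'\}$. Taking $e\in K_1$ and $e'\in K_i$ for $i=2,\dots,s$ shows that the rank is at least $s-1$. Thus $s\le g+1$.

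Now fix a class $K$. For $e\in K$, the path $F[e]$ leaves $R$ by one of its $t(R)$ exits, and this exit determines the exit by which $F[e]$ leaves $S_K$. So $K$ is covered by at most $t(R)$ sets $\In(S_K,f)$, each of weight at most $b(x)$.
\qed
\end{proof}

Let $Z$ be a nonempty subset of a region $R$. A \emph{piece on $Z$} is a rooted tree whose vertices are the nodes of $Z$ and the components of $R\setminus Z$. Its root is in $Z$ and the components are leaves. For a vertex $z$ of the piece, let $\Desc(z)$ be the set of all nodes occurring in $z$ or below it. The piece is \emph{stable} if every $z\in Z$ has a participant in $V\setminus\Desc(z)$, and a participant in $\Desc(z')$ for each child $z'$.

\begin{lemma}[\emph{Extraction}]\label{lem:extract}
Let $K$ be a class of a region $R$ and let $x\in S_K$. There is a stable piece on a set $Z\subseteq R$ with $x\in Z$ and $|Z|\le k$, such that all components of $R\setminus Z$ are regions.
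\end{lemma}
\begin{proof}
If $x$ is an inner end, let $p_1\dots p_m$ be the one-node path $x$. Otherwise the inner ends of $K$ lie in at least two components of $R\setminus\{x\}$. Since $K$ is a class, some ear has its ends $p_1$ and $p_m$ in different components of $R\setminus\{x\}$, and we take the path of this ear.

Put $Z_0=\{p_1,\dots,p_m\}$ and $Z=Z_0\cup\{x\}$. Make $p_1$ the root, and make $p_{i+1}$ a child of $p_i$. Node $p_1$ has a participant outside $R$, and consecutive nodes of the path are participants of each other. Every component of $R\setminus Z_0$ has an $F$-neighbor in $Z_0$. We hang each component that does not contain $x$ from such a neighbor. If $x\in Z_0$, this is already a stable piece.

Suppose that $x$ lies in a component $Q$ of $R\setminus Z_0$. The paths of $F$ from $x$ to $p_1$ and from $x$ to $p_m$ start with different edges. Let $p$ and $p'$ be their first nodes in $Z_0$, respectively, and let $y$ be the successor of $x$ on the first path. We complete the piece as follows:
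\begin{itemize}
\item $x$ becomes a child of $p'$;
\item if $y\ne p$, the component of $Q\setminus\{x\}$ containing $y$ becomes a child of $p$;
\item all other components of $Q\setminus\{x\}$ become children of $x$.
\end{itemize}
Then $y$ is a participant of $x$ outside $\Desc(x)$, and $x$ has an $F$-neighbor in each of its children. The predecessor of $p'$ on the second path lies in $\Desc(x)$. If $y\ne p$, the predecessor of $p$ on the first path lies in the component of $y$. So the piece is stable.

Finally, let $R'$ be a component of $R\setminus Z$. The set $(V\setminus R)\cup Z_0$ is connected in $G_T$. If $x\notin Z_0$, at least one of the paths from $x$ to $p$ and from $x$ to $p'$ avoids $R'$. Every other component of $R\setminus Z$ has a neighbor in $Z$. Hence $G_T-R'$ is connected.
\qed
\end{proof}

To keep the number of exits small we alternate two kinds of extraction. This alternation is a familiar device in separator decompositions, see for instance~\cite{BL}.

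\begin{proof}[of Theorem~\ref{thm:stab}]
Take any node $r$ as the root, and hang from it the components of $V\setminus\{r\}$. They are regions with one exit. While some leaf is a region $R$, we run the following \emph{stage}. Each extraction replaces a leaf by the piece of Lemma~\ref{lem:extract}.
\begin{enumerate}
\item Extract from $R$ a node $x_R$ with the largest budget in $\bigcup_K S_K$.
\item In each resulting region $R'$, take a class $K$ that contains at least $t(R')/(g+1)$ exits of $R'$. Let $y$ be a weighted centroid of $R'$, so that each component of $R'\setminus\{y\}$ contains the inner ends of at most half of the exits in $K$. Necessarily $y\in S_K$. Extract $y$.
\end{enumerate}
Every extraction places at least one node, so we end with a tree $G$ on $V$. Ears and classes are found by breadth-first search, so the running time is polynomial. The set $\Desc(z)$ never changes after $z$ is placed. Therefore $G$ is stable by Proposition~\ref{pro:char}.

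We claim that every stage starts with $t(R)\le4k(g+1)$. A node outside a subtree has at most one $F$-neighbor in it. So an extraction gives each resulting region at most $k$ new exits. By induction, a region $R''$ produced by the stage of $R$ satisfies
\[
t(R'')\le\Bigl(1-\frac1{2(g+1)}\Bigr)(t(R)+k)+k\le4k(g+1).
\]
Lemma~\ref{lem:classes} now gives $w(\partial R)\le4k(g+1)^2b(x_R)$ for every stage.

Let $uv\in E$. The route from $u$ to $v$ in $G$ consists of two upward paths, one starting at $u$ and one at $v$. Charge each of its links to the stage that placed its lower end. An upward path contains at most $2k$ nodes placed in one stage, and it contains none placed in the stage of $R$ unless it starts in $R$. Thus a stage with $uv\in\partial R$ is charged at most $2k$ times.

A stage with $u,v\in R$ is charged only if it does not leave $u$ and $v$ in a common region. There is at most one such stage, and it is charged at most $4k$ times. Since the nodes $x_R$ are distinct,
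\[
L(G)\le4kW+2k\sum_{\text{stages }R}w(\partial R)\le4kW+8k^2(g+1)^2\,b(V).
\]
\qed
\end{proof}

\section{Efficiency for Minor-Free Traffic}

Let $\alpha\ge1$ be an integer. We say that $G_T$ has \emph{minor density at most $\alpha$} if each of its simple minors has at most $\alpha$ times as many edges as vertices. Planar graphs have minor density at most $3$, and $K_h$-minor-free graphs have minor density $O(h\sqrt{\log h})$~\cite{Kos,Tho}. The following is our main result.

\begin{theorem}\label{thm:main}
Let $G_T$ be $(k,g)$-tiled and have minor density at most $\alpha$. For all traffic volumes and every link cost $\pi\ge0$,
\[
PoS=O\bigl(\rho\,k^2(g+1)^2\alpha^4\bigr).
\]
Given $k$ and $\alpha$, a stable topology with this price can be computed in polynomial time.
\end{theorem}

By Theorem~\ref{thm:stab} it suffices to find a spanning tree with a budget of total $O(\alpha^4W)$. We grow the tree by merging clusters along heavy connections, as in the clustering of planar graphs in~\cite{CHW}. A cluster around a node of high degree may carry a great deal of traffic. We therefore bound the traffic of each branch of a cluster separately, and we spread the incoming clusters among the branches. For this we use the rounding theorem of Lenstra, Shmoys and Tardos in the following form.

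\begin{proposition}[\cite{LST}]\label{pro:lst}
Suppose that jobs of size at most $\omega$ are assigned fractionally to machines. In polynomial time one can assign each job entirely to a machine that held a positive fraction of it, so that the load of each machine increases by at most $\omega$.
\end{proposition}

\paragraph{The construction.}
We maintain a spanning forest $F$ of $G_T$, initially without edges. Its trees are the \emph{clusters}, and each has a root. The \emph{branches} of a cluster are the components obtained by deleting its root.

An edge of $G_T$ is \emph{live} while its ends are in different clusters, and it \emph{dies} when they are merged. For a set $S$ of nodes, $\lambda(S)$ is the current weight of the live edges with an end in $S$. We write $w(C,Y)$ for the weight of the edges between $C$ and $Y$. To \emph{attach} a cluster $C$ to a cluster $Y$ is to add one of these edges to $F$ and keep the root of $Y$.

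Put
\[
B=8\alpha+3,\qquad A=8\alpha B,\qquad \omega_j=B^j\,W/n.
\]
We run rounds $j=0,1,\dots$ until one cluster remains. Let $N_j$ be the number of clusters and $E_j$ the set of live edges at the start of round $j$. During round $j$, a cluster is \emph{light} if the edges of $E_j$ with at least one end in it weigh at most $\omega_j$. Otherwise it is \emph{heavy}. The round has two phases.

\smallskip\noindent
\emph{Phase 1.} While there are distinct light clusters $C,Y$ with $w(C,Y)\ge\lambda(C)/A$, attach $C$ to $Y$.

\smallskip\noindent
\emph{Phase 2.} All quantities in this phase are measured at its start. A light cluster $C$ is \emph{ready} if it has a heavy neighbor $Y_C$ with $w(C,Y_C)\ge\lambda(C)/(4\alpha)$. We attach every ready cluster $C$ to its $Y_C$, simultaneously.

If $C$ has an edge to the root of $Y_C$, we use that edge. Each other ready cluster $C$ is viewed as a job of size $\lambda(C)\le\omega_j$, of which a branch $S$ of $Y_C$ holds the fraction $w(C,S)/w(C,Y_C)$. The load of $S$ is then at most $4\alpha\sum_Cw(C,S)\le4\alpha\lambda(S)$. We round this assignment by Proposition~\ref{pro:lst}, and attach $C$ by an edge to its assigned branch. The clusters attached to a branch $S$ satisfy
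\begin{equation}\label{eq:load}
\sum_C\lambda(C)\le4\alpha\lambda(S)+\omega_j.
\end{equation}

Contracting the clusters gives a minor of $G_T$, so some cluster always has at most $2\alpha\le A$ neighboring clusters. Once $\omega_j\ge W$ all clusters are light, and Phase 1 merges them into one. Thus the number $J$ of rounds is $O(\log n)$. We end with a spanning tree $F$, in polynomial time.

The \emph{level} $\ell(v)$ of a node is the last round $j<J$ such that $v$ is a root at the start of round $j$, or is an end of an edge added to $F$ in round $j$. We define
\[
b(v)=3\,\omega_{\ell(v)+1}.
\]

\begin{lemma}\label{lem:budget}
The function $b$ is a budget for $F$.
\end{lemma}
\begin{proof}
We first prove two statements for every round $j$:
\begin{enumerate}
\item[(a)] at the start of the round, every branch $S$ has $\lambda(S)\le\omega_j$;
\item[(b)] for every $f\in F$, the edges $e$ with $f\in F[e]$ that die in the round weigh at most $2\omega_j+\omega_{j+1}$.
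\end{enumerate}
There are no branches at the start of round $0$. Assume (a) for round $j$.

A cluster created in Phase 1 is the union of two light clusters. So the edges of $E_j$ that meet it weigh at most $2\omega_j$. Together with (a), this shows that every branch has $\lambda(S)\le2\omega_j$ at the end of Phase 1. If $e$ dies in Phase 1 and $f\in F[e]$, then at the end of the phase $e$ lies inside the cluster that contains $f$, and this cluster was created in the phase. Such edges therefore weigh at most $2\omega_j$.

A branch after Phase 2 is either an earlier branch together with the clusters attached to it, or a light cluster attached to a root. By~\eqref{eq:load}, the edges that meet it and were live at the start of Phase 2 weigh at most
\[
2\omega_j+4\alpha\cdot2\omega_j+\omega_j=\omega_{j+1}.
\]
This proves (a) for round $j+1$. Suppose that $e$ dies in Phase 2 and $f\in F[e]$. At the end of the round, $f$ lies in a branch or joins a branch to its root. This branch is determined by $f$ and contains an end of $e$. So such edges weigh at most $\omega_{j+1}$, and (b) follows.

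Now let $S$ be a subtree with an exit $f$, and let $j=1+\max_{v\in S}\ell(v)$. By (b), the edges of $\In(S,f)$ that die before round $j$ weigh at most
\[
\sum_{i<j}(B+2)\,\omega_i\le\frac{B+2}{B-1}\,\omega_j\le2\omega_j.
\]
If $j=J$, there are no other edges. If $j<J$, then at the start of round $j$ the set $S$ contains no root, and all its $F$-edges are already present. Hence $S$ lies in one branch, and by (a) the remaining edges of $\In(S,f)$ weigh at most $\omega_j$. The total is at most $3\omega_j=\max_{v\in S}b(v)$.
\qed
\end{proof}

\begin{lemma}\label{lem:total}
$b(V)=O(\alpha^4W)$.
\end{lemma}
\begin{proof}
Let $h_j$ be the number of heavy clusters at the end of Phase 1 of round $j$. We first bound $\sum_j\omega_jh_j$.

When $C$ is attached to $Y$, in either phase, the edges between them die and weigh at least $\lambda(C)/A$. So the sum of $\lambda(C)$ over all attachments is at most $AW$. For a node $x$, let $m(x)$ be the weight of its edges plus the sum of $\lambda(C)$ over all attachments to clusters with root $x$. Then $\sum_xm(x)\le(A+2)W$, and every cluster $Y$ with root $x$ has $\lambda(Y)\le m(x)$.

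Consider a cluster counted by $h_j$, with root $x$. Either its live edges weigh more than $\omega_j/2$, and then $\omega_j<2m(x)$, or edges of weight more than $\omega_j/2$ died inside it during this round. Every edge dies once. Therefore
\begin{equation}\label{eq:heavy}
\sum_j\omega_jh_j\le\sum_x\ \sum_{j:\,\omega_j<2m(x)}\omega_j\ +\ 2W\le4(A+2)W+2W\le5AW.
\end{equation}

Next let $j+1<J$. We count the clusters that survive Phase 2 of round $j$. At the start of this phase, a light cluster $C$ has $w(C,Y)<\lambda(C)/A$ for every light neighbor $Y$. If $C$ has at most $A/2$ neighbors, then at least half of $\lambda(C)$ goes to heavy clusters. If moreover it has at most $2\alpha$ heavy neighbors, then it is ready.

The graph of clusters has at most $\alpha N_j$ edges. So at most $4\alpha N_j/A=N_j/(2B)$ clusters have more than $A/2$ neighbors. Suppose that $s$ light clusters have more than $2\alpha$ heavy neighbors. Counting their adjacencies to heavy clusters gives $2\alpha s\le\alpha(s+h_j)$, so $s\le h_j$. Adding the heavy clusters, we obtain
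\[
N_{j+1}\le\frac{N_j}{2B}+2h_j,
\qquad\text{that is,}\qquad
\omega_{j+1}N_{j+1}\le\tfrac12\,\omega_jN_j+2B\,\omega_jh_j.
\]
Since $\omega_0N_0=W$, summing and using~\eqref{eq:heavy} gives $\sum_{j<J}\omega_jN_j\le2W+20ABW$.

Round $j$ starts with $N_j$ roots and adds fewer than $N_j$ edges. So at most $3N_j$ nodes have level $j$, and
\[
b(V)\le9B\sum_{j<J}\omega_jN_j=O(AB^2W)=O(\alpha^4W).
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:budget} and~\ref{lem:total}, Theorem~\ref{thm:stab} gives in polynomial time a stable topology with $L(G)=O(\kappa\alpha^4W)$. Lemma~\ref{lem:price} bounds its price.
\qed
\end{proof}

\begin{corollary}\label{cor:planar}
Suppose that $\rho$ is bounded. Then $PoS=O(1)$, for all traffic volumes and link costs, when $G_T$ is any of the following: a planar triangulation, a plane graph whose inner faces have bounded length, a triangulation of a fixed surface, or a chordal graph with bounded clique number.
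\end{corollary}

Links between nodes that exchange no traffic are essential for this result. Take the square grid with unit weights, equal routing costs and cheap links. Every spanning tree of the grid has $L=\Omega(W\log n)$~\cite{AKPW}. By Lemma~\ref{lem:price}, every equilibrium that links only participants has price $\Omega(\log n)$. By Corollary~\ref{cor:planar}, some other equilibrium has price $O(1)$.

\section{Efficiency and Degree Constraints}

By Proposition~\ref{pro:char}, the degree of a node in a stable topology is at most its degree in $G_T$. We now compare the equilibria with what a planner can achieve under a degree constraint alone. A \emph{host} is a tree $H$ of maximum degree at most $3$ whose vertex set contains $V$. It may use additional vertices, as in~\cite{FKOS}, and it need not be stable. We define
\[
\tau=\min\{L(H)/W : H\text{ is a host}\}.
\]

\begin{theorem}\label{thm:host}
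If $G_T$ is $(k,g)$-tiled, then $PoS=O(\rho\kappa\tau)$. Conversely, if $G_T$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and links are cheap, then $PoS\ge\tau/(3\rho\lceil\log\Delta\rceil)$. In particular, $PoS=\Theta(\tau)$ when $k$, $g$, $\rho$ and $\Delta$ are bounded and links are cheap.
\end{theorem}

We prove the upper bound by turning a host into a recursive decomposition of $G_T$, and the decomposition into a budget. For $X\subseteq E$, let $\mu(X)=\sum_{e\in X}w(e)^{3/2}$ be its \emph{mass}, and let $\|X\|=\mu(X)^{2/3}$.

\begin{definition}[\emph{Dissection}]
A \emph{dissection} is a rooted tree of nonempty connected edge sets, with root $E$. Each set $X$ has a subset $X^\circ$. The children of $X$ are the components of $X\setminus X^\circ$, and each has mass at most $\mu(X)/2$. Every edge $e$ lies in exactly one $X^\circ$, and we put $\nu(e)=\|X\|\ge w(e)$. The \emph{value} of the dissection is
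\[
\val=\sum_{e\in E}w(e)\Bigl(1+\log\frac{\nu(e)}{w(e)}\Bigr).
\]
\end{definition}

The sets containing a given edge form a chain. Along it, $\|X\|^{1/2}$ drops by a factor of at least $2^{1/3}$ at each step. Since $\sum_{i\ge0}2^{-i/3}<5$, every dissection satisfies
\begin{equation}\label{eq:norms}
\sum_X\|X\|=\sum_{e\in E}\ \sum_{X\ni e}\frac{w(e)^{3/2}}{\|X\|^{1/2}}\le5W.
\end{equation}

\begin{lemma}\label{lem:dissect}
For every dissection there is a spanning tree of $G_T$ with a budget $b$ such that $b(V)=O(\val)$.
\end{lemma}
\begin{proof}
Working from the leaves up, extend the trees of the children of each $X$ to a spanning tree of $X$. Let $F$ be the tree obtained at the root. Then $F[e]\subseteq X$ for every $e\in X^\circ$.

Put $q(e)=\nu(e)^2/w(e)\ge\nu(e)$. We claim that for all $f\in F$ and $\gamma>0$,
\begin{equation}\label{eq:small}
w\bigl(\{e : f\in F[e],\ q(e)\le\gamma\}\bigr)\le5\gamma.
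\end{equation}
Such an edge lies in $X^\circ$ for a set $X\ni f$ with $\|X\|\le\gamma$, and it satisfies $w(e)^{-1/2}\le\gamma^{1/2}/\|X\|$. So the set $X$ contributes at most $\mu(X)\gamma^{1/2}/\|X\|=(\gamma\|X\|)^{1/2}$. Summing over the chain of sets that contain $f$ proves~\eqref{eq:small}.

Let $\beta$ range over the numbers $2^i$ with $i\in\mathbb{Z}$. Call a subtree $S$ \emph{$\beta$-overloaded} if $w(\In(S,f))>\beta$ for some exit $f$. Root $F$. Repeatedly select a remaining $\beta$-overloaded subtree whose top node is deepest, put this node in a set $Y_\beta$, and discard all subtrees containing it. Then $Y_\beta$ meets every $\beta$-overloaded subtree, and the $|Y_\beta|$ selected subtrees are pairwise disjoint.

By~\eqref{eq:small}, each selected subtree meets edges with $q(e)>\beta/10$ of total weight more than $\beta/2$. This remains true if every weight is truncated at $\beta$. An edge meets at most two selected subtrees, so
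\[
\beta\,|Y_\beta|\le4\sum_{e:\ \beta<10q(e)}\min\{w(e),\beta\}.
\]

Let $b(v)$ be the sum of $2\beta$ over all $\beta$ with $v\in Y_\beta$. Given $S$ and $f$, choose $\beta$ with $\beta<w(\In(S,f))\le2\beta$. Then $S$ meets $Y_\beta$, which shows that $b$ is a budget. Finally,
\[
b(V)\le8\sum_e\sum_{\beta<10q(e)}\min\{w(e),\beta\}
\le8\sum_ew(e)\Bigl(3+\log\frac{10\,\nu(e)^2}{w(e)^2}\Bigr)=O(\val).
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:host}]
Let $H$ be an optimal host, and write $d(uv)=d_H(u,v)$. We build a dissection from the top. Given $X$, place the mass of each of its edges on one of its ends, and let $z$ be a centroid of $H$ for these masses. Let $X^\circ$ consist of the edges of $X$ whose path in $H$ contains $z$. Each component of $X\setminus X^\circ$ lies in one component of $H-z$, so its mass is at most $\mu(X)/2$.

Since $H$ has maximum degree at most $3$, we have $\sum_v8^{-d_H(z,v)}\le3/2$. Hence $\sum_{e\in X^\circ}8^{-d(e)}\le\frac12(3/2)^2\le2$. Using $\log x\le x$, we get
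\begin{align*}
\sum_{e\in X^\circ}w(e)\log\frac{\|X\|}{w(e)}
&=\sum_{e\in X^\circ}w(e)\Bigl(3d(e)+\log\frac{8^{-d(e)}\|X\|}{w(e)}\Bigr)\\
&\le3\sum_{e\in X^\circ}w(e)d(e)+2\|X\|.
\end{align*}
By~\eqref{eq:norms}, $\val\le3L(H)+11W\le14\tau W$. The upper bound follows from Lemma~\ref{lem:dissect}, Theorem~\ref{thm:stab} and Lemma~\ref{lem:price}.

Conversely, a stable topology $G$ has maximum degree at most $\Delta$. Root it, and replace the links from each node to its children by a binary tree of depth at most $\lceil\log\Delta\rceil$. The result is a host, so $\tau W\le\lceil\log\Delta\rceil L(G)$. Now apply Lemma~\ref{lem:price}.
\qed
\end{proof}

Combined with standard decompositions, these tools cover meshes of higher dimension, which have arbitrarily large clique minors. They also improve the dependence on the excluded minor when the degree is bounded.

\begin{corollary}\label{cor:mesh}
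Let $G_T$ be $(k,g)$-tiled.
\begin{enumerate}
\item If $V\subseteq\mathbb{Z}^d$ and participants are at $\ell_\infty$-distance at most $r$, where $r\ge1$, then $PoS=O(\rho\kappa\,d\log(2dr))$.
\item If $G_T$ is $K_h$-minor-free and has maximum degree at most $\Delta$, then $PoS=O(\rho\kappa\log(h\Delta))$.
\end{enumerate}
\end{corollary}

Short cycles alone do not give a constant price, and the term $\log h$ is necessary.

\begin{theorem}\label{thm:lower}
For every sufficiently large $N$ there is a traffic matrix on at most $N^3$ nodes such that $G_T$ is $(5,0)$-tiled and has maximum degree at most $5$, and $PoS=\Omega(\log N)$ for equal routing costs and cheap links.
\end{theorem}

These graphs have no $K_h$ minor for $h=N^3+1$. So Corollary~\ref{cor:mesh}(2) is tight for fixed $k\ge5$, $\Delta\ge5$, $g$ and $\rho$.

Theorem~\ref{thm:lower} also matches the general upper bound mentioned in the introduction. For any positive edge lengths $l$, inequality (2) of~\cite{Haj} gives a spanning tree $F$ with $\sum_ew(e)\,l(F[e])=O(\log n)\sum_ew(e)\,l(e)$. With $l(uv)=c_u+c_v$, the left side is the routing cost of $F$, and the last sum is a lower bound on every routing cost. With that result, the worst price of stability over all games with $n$ nodes is $\Theta(\log n)$.

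\newpage
\appendix
\section{Efficiency and Degree Constraints}

The second part of Corollary~\ref{cor:mesh} needs separators with vertex costs. We adapt the proof of Alon, Seymour and Thomas~\cite{AST}.

\begin{lemma}\label{lem:sep}
Consider a connected $K_h$-minor-free graph whose vertices have costs $a(v)>0$ and nonnegative masses of positive total. Let $Q=\sum_va(v)^2$. There is a set of vertices of cost at most $h^{3/2}\sqrt Q$ whose removal leaves no component with more than half of the mass.
\end{lemma}
\begin{proof}
Let $\gamma=\sqrt{hQ}$. We first show the following alternative. Let $U$ be connected, and let $A_1,\dots,A_j$ be nonempty subsets of $U$, with $j\le h$. Then either
\begin{enumerate}
\item[(i)] some nonempty connected $Y\subseteq U$ of cost at most $\gamma$ meets every $A_i$, or
\item[(ii)] some $Y\subseteq U$ of cost at most $\gamma$ is such that no component of $U\setminus Y$ meets every $A_i$.
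\end{enumerate}
For $j=0$, any single vertex gives (i). Otherwise let $f_i(v)$ be the least cost of a walk in $U$ that visits $A_1,\dots,A_i$ in this order and ends at $v$. Choose $\theta$ uniformly in $(0,\gamma)$, and put
\[
Y=\{v\in U: f_i(v)-a(v)<\theta\le f_i(v)\text{ for some }i\}.
\]
The expected cost of $Y$ is at most $jQ/\gamma\le\gamma$, so we can fix $\theta$ with cost at most $\gamma$.

If (ii) fails, some walk in $U\setminus Y$ starts in $A_1$ and visits all the sets in order. By induction along it, the current vertex $v$ has $f_i(v)<\theta$, where $A_i$ is the last set reached in this order. Indeed, at the first vertex and after each step we have $f_i(v)-a(v)<\theta$ and $v\notin Y$, and on reaching $A_{i+1}$ we have $f_{i+1}(v)\le f_i(v)$. At the end $f_j(v)<\gamma$, which gives (i).

Call a set \emph{big} if it has more than half of the mass. We maintain disjoint, connected, pairwise adjacent sets $Z_1,\dots,Z_j$, and a big component $U$ of the graph without them. Each $Z_i$ is adjacent to $U$, and its vertices with a neighbor in $U$ cost at most $\gamma$ in total. There is no $K_h$ minor, so $j\le h-2$. Initially $j=0$ and $U$ is the whole graph.

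Let $A_i$ be the set of neighbors of $Z_i$ in $U$, and take $Y$ from the alternative. If $U\setminus Y$ has no big component, then $Y$ together with the neighbors of $U$ is the required set. Otherwise let $U'$ be the big component.

In case (i), put $Z_{j+1}=Y$ and replace $U$ by $U'$. In case (ii), $U'$ misses some $A_i$. Move from $U$ to $Z_i$ all components of $U\setminus U'$ that meet $A_i$. Both sets remain connected, and the vertices of the new $Z_i$ with a neighbor in the new $U$ lie in $Y$. In both cases, discard the sets that are no longer adjacent to $U$. The conditions are preserved and $U$ shrinks, so the process stops.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:mesh}]
(1) We use a randomly shifted quadtree, as in~\cite{Aro}. Translate $V$ into $[0,2^s)^d$ for some $s$, and shift it by a uniformly random integer vector of that cube. Split $[0,2^{s+1})^d$ recursively in halves, along the $d$ coordinates in turn, down to single points. This gives a host.

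Two points in a common dyadic cube of side $2^i$ are at distance at most $2di$ in this host. Two participants lie in different cubes of side $2^i$ with probability at most $dr/2^i$. Hence
\[
\tau\le2d\sum_{i\ge0}\min\{1,dr/2^i\}\le2d\,(\log(dr)+3),
\]
and Theorem~\ref{thm:host} applies.

(2) We build a dissection from the top. Given $X$, place the mass of each edge on one of its ends, and let $a(v)$ be the sum of $w(e)^{3/4}$ over the edges of $X$ at $v$. By the Cauchy--Schwarz inequality, $Q\le2\Delta\,\mu(X)$. Let $X^\circ$ consist of the edges of $X$ that meet the set given by Lemma~\ref{lem:sep}. With $\sigma=h^{3/2}\sqrt{2\Delta}$, we have $\sum_{e\in X^\circ}w(e)^{3/4}\le\sigma\|X\|^{3/4}$. By~\eqref{eq:norms},
\[
\sum_ew(e)\Bigl(\frac{\nu(e)}{w(e)}\Bigr)^{1/4}\le\sigma\sum_X\|X\|\le5\sigma W.
\]
Jensen's inequality gives $\val\le W(1+4\log(5\sigma))$. We conclude by Lemma~\ref{lem:dissect}, Theorem~\ref{thm:stab} and Lemma~\ref{lem:price}.
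\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For a permutation $\sigma$ of $\{1,\dots,N\}$, let $M_\sigma$ consist of two paths $x_1\dots x_N$ and $y_1\dots y_N$ and the edges $x_iy_{\sigma(i)}$. Choose a sequence $\sigma=\sigma_0,\dots,\sigma_s=\mathrm{id}$, with $s\le\binom N2$, in which each step exchanges the values at two consecutive positions. The traffic graph has one layer $M_{\sigma_j}$ for each $j$, and vertical edges between the copies of each vertex in consecutive layers. It has at most $N^3$ nodes and maximum degree at most $5$.

Every edge of a layer $j<s$ forms a cycle of length $4$ or $5$ with two vertical edges and a path in layer $j+1$. By adding these cycles, we can remove from any element of the cycle space all edges of the layers $0,\dots,s-1$ in turn. The vertical edges disappear as well, because all degrees are even. What remains lies in the ladder $M_{\mathrm{id}}$ and is a sum of $4$-cycles. So the graph is $(5,0)$-tiled.

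Give weight $1$ to the $3N-2$ edges of layer $0$, and positive weights of total at most $1$ to the other edges. Then $W<3N$. Let $\Lambda$ be the least integer such that, for every $\sigma$, some stable topology routes the edges of layer $0$ with total length at most $\Lambda$. Clearly $\Lambda\ge3N-2$.

Such a topology is a tree of maximum degree at most $5$. Color its links properly with $5$ colors. This embeds it in the infinite tree with one edge of each color at every vertex, with $x_1$ at a fixed origin. Write down the color sequences of the routes from $x_i$ to $x_{i+1}$, from $y_i$ to $y_{i+1}$ and from $x_i$ to $y_{\sigma(i)}$, in a fixed order and each followed by a separator. This is a word of length at most $2\Lambda$ over $6$ symbols.

The word determines the positions of all $x_i$ and of all $y_{\sigma(i)}$ in the infinite tree. Together with $\sigma(1)$ it also determines the position of each $y_i$, and hence it determines $\sigma$. Therefore $N!\le N\cdot6^{2\Lambda+1}$, so $\Lambda=\Omega(N\log N)$.

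Thus for some $\sigma$ every stable topology has $L(G)=\Omega(W\log N)$. Lemma~\ref{lem:price} completes the proof.
\qed
\end{proof}

\end{document}
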